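# Large Crowds or Many Sums: A Lower Bound for Private Step-Based Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-based recourse guides a rejected user towards acceptance by repeatedly offering directions computed from accepted training records. Hamer et al. (2024) show that their axioms force each direction to be a sum over the records, and that Gaussian noise makes this sum differentially private. We ask whether the resulting path can still reach acceptance.

Suppose that each of at most $n$ records is accepted with margin $1$ and has $t$ records within a fixed distance $\rho\le1/2$. Consider any protocol that reads the data through $D$ adaptively chosen noisy sums of $n^{o(1)}$ bits of precision, and whose queries and path are jointly $(O(1),o(1/n))$-private. We prove that, in dimension at least $300\rho^{-2}\log n$, worst-case success requires $tD\ge n^{\Omega(\rho^2)}$. For small $\rho$ and subpolynomial dimension, the exponent is optimal up to an absolute constant factor. In contrast, in logarithmic dimension, polylogarithmic $t$ and logarithmically many noisy *non-additive* statistics suffice.

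## 1 Introduction

A lender rejects an applicant and offers advice drawn from the records of approved customers. Can this advice lead to approval without exposing any of those customers?

Stepwise Explainable Paths (StEP), due to Hamer et al. (2024), is a natural candidate. Its direction is a weighted sum of the vectors from the applicant to the approved records. Its authors derive this form from six axioms and make it private by adding noise. Their privacy theorem does not say whether the noisy path ever reaches approval, and it leaves out the clustering stage on which StEP relies in practice.

One might hope to complete the guarantee with a better weight function, tighter privacy accounting, or noisy $k$-means. We show that all of these meet the same obstacle: **a private procedure that reads the data through few sums can fail even when every record has polynomially many near-copies.**

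### 1.1 Our Contributions

We study datasets of at most $n$ accepted records with margin $1$, each of which has $t$ records within distance $\rho$. For this summary, fix $\rho\le1/16$ and $\epsilon\in(0,1)$, let $\delta=n^{-2}$, and use $\lceil300\rho^{-2}\log n\rceil$ features.

- **A lower bound (Section 3).** Suppose a protocol uses $D$ noisy sums of $n^{o(1)}$ bits of precision, and its queries and path are jointly $(\epsilon,\delta)$-private. Constant success probability on all such datasets requires $tD\ge n^{\rho^2/160-o(1)}$. The summands are arbitrary and adaptive, so the bound covers private StEP with any weights, step rule or noisy $k$-means clustering.
- **Protocols that match it up to a constant in the exponent (Section 4.1).** Success is possible with $tD\le n^{62\rho^2+o(1)}$, and either factor can be made polylogarithmic.
- **An exponential separation (Section 4.2).** If sums are replaced by general statistics of sensitivity one, a standard search succeeds with both factors polylogarithmic.

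### 1.2 Related Work

Pawelczyk et al. (2023) show that recourse can leak membership in the training set. Huang et al. (2023) propose private recourse methods, and Pentyala et al. (2023) build recourse paths from a private clustering. We know of no earlier lower bound on the success of private step-based recourse.

The closest algorithmic problem is privately locating a small cluster (Nissim et al., 2016). Nissim and Stemmer (2018) solve it by locality-sensitive hashing when the cluster size is a small power of $n$. Ghazi et al. (2020) remove that power using private selection. Our upper bounds adapt these ideas. Our lower bound shows that a power of $n$ is unavoidable for protocols built from sums.

Noisy sums as an interface to private data go back to Blum et al. (2005). Lower bounds for restricted private algorithms are known in the local model, through statistical queries (Kasiviswanathan et al., 2011), and in the shuffle and pan-private models (Cheu and Ullman, 2021). Our model has a trusted curator, and its sums can be precise enough to extract individual records (compare Abbe et al., 2021). Statistical-query bounds therefore do not apply.

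Several ingredients of our proof are classical:

- The noisy cube and its small-set expansion are standard in nearest-neighbor lower bounds (Motwani et al., 2007; Panigrahy et al., 2010).
- Entropy controls the approximate translation invariance of random sums (Kaimanovich and Vershik, 1983).
- Extracting a Bernoulli component from a summand goes back to Mineka (1973).
- Treating other records as noise is the idea behind noiseless privacy (Bhaskar et al., 2011).

We combine them to show that sums hide all but one member of each crowd, so that privacy is needed for only a single record at a time.

## 2 Preliminaries

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. A model $f:\mathbb R^m\to\{\pm1\}$ accepts the points labeled $+1$. StEP ignores rejected records, so a dataset $X$ will be a finite multiset of *accepted* records. For a point of interest $x$, a cluster region $A\subseteq\mathbb R^m$ and a weight function $\alpha$, the StEP direction is

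$$
d(x)=\sum_{y\in X\cap A}(y-x)\,\alpha(\|y-x\|). \tag{1}
$$

If $z\alpha(z)\le C$ for all $z$, one record changes (1) by at most $C$. Private StEP adds Gaussian noise to (1).

A randomized map $\mathcal M$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for every event $E$, whenever $X$ and $X'$ differ by adding or removing one record.

The user starts at the origin. An instance $(X,f)$ with $X\ne\emptyset$ is **$(t,\rho)$-crowded with radius $R$** if every record $y\in X$ satisfies three conditions:

1. $\|y\|\le R$.
2. The model accepts every point within distance $1$ of $y$.
3. At least $t$ records, including $y$, lie within distance $\rho$ of $y$.

A path *succeeds* if any point on it is accepted. We place no limit on its length.

**Example 2.1.** A lender approves many kinds of customer, such as salaried renters and retired homeowners. Each kind is represented by at least $t$ similar records. Any applicant close to an approved record is approved, although an average of two kinds may be rejected. This setting appears favorable to privacy: good advice needs to reveal only the approximate location of one kind, which no single record determines.

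### 2.1 Additive Protocols

An **additive protocol with $D$ sums and precision $b\ge1$** has a random seed, which may be secret. For $j=1,\dots,D$, it uses the seed and its earlier answers to choose a query $g_j:\mathbb R^m\to[-2^b,2^b]$, and learns

$$
a_j=\sum_{y\in X}g_j(y)+\xi_j .
$$

The $\xi_j$ are independent standard Gaussians. The protocol then outputs a polygonal path with at most $D$ segments. All choices are measurable. We call the protocol *$(\epsilon,\delta)$-private* if the tuple

$$
(g_1,\dots,g_D,\ \text{path})
$$

is $(\epsilon,\delta)$-private.

This requirement is weaker than privacy of the answers together with the seed. Since queries can be scaled up by $2^b$, a protocol may learn nearly exact sums, keep them secret, and randomize them however it likes before using them.

Private StEP is a special case. A direction with noise of standard deviation $\sigma\ge C$ consists, after division by $\sigma$, of $m$ sums of precision $1$. An iteration of noisy $k$-means (Blum et al., 2005) consists of $k(m+1)$ sums. The weights, cluster regions and user's moves may depend arbitrarily on earlier releases. We regard the user as part of the protocol. Feedback from reapplying adds nothing, because every application before the first success is rejected.

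## 3 The Limits of Private Additive Recourse

**Theorem 3.1.** *Fix $\rho\in(0,1/2]$, and let $n$ be sufficiently large in terms of $\rho$. Suppose that $m\ge300\rho^{-2}\log n$, $t\ge2$, and*

$$
e^\epsilon\, t\,D\,b\le n^{\rho^2/160}. \tag{2}
$$

*For every $(\epsilon,\delta)$-private additive protocol with $D$ sums and precision $b$, there is a $(t,\rho)$-crowded instance with radius $2$ and at most $n$ records on which it succeeds with probability at most $7n\delta+n^{-\rho^2/200}$.*

By Section 2.1, this has the following consequence.

**Corollary 3.2.** *Fix $\rho\in(0,1/2]$ and $\epsilon$. Let $\delta=o(1/n)$, $t\ge2$ and $m\ge300\rho^{-2}\log n$. Run StEP with $k$ clusters for $T$ rounds, counting any iterations of noisy $k$-means. Suppose that each release has Gaussian noise at least as large as its sensitivity bound, that the cluster regions depend on the data only through earlier releases, and that the releases are jointly $(\epsilon,\delta)$-private. If $tkTm=o(n^{\rho^2/160})$, then the worst-case success probability on $(t,\rho)$-crowded instances tends to zero, whatever the weights and step rule.*

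Privacy alone cannot give this bound, since it offers almost no protection to a large group. We instead show that a short list of sums is sensitive only to a small *exceptional set* of locations. A crowd rarely has two members in that set. Privacy hides the one member that may lie there, and the other crowds hide the rest.

Throughout this section, $o(1)$ terms depend only on $n$ and $\rho$.

### 3.1 A Dataset of Crowds

Set

$$
m_0=\lceil300\rho^{-2}\log n\rceil,\qquad p=\rho^2/64,\qquad \theta=(1-2p)^2,\qquad \kappa=2p .
$$

Let $\Omega=\{\pm2/\sqrt{m_0}\}^{m_0}\times\{0\}^{m-m_0}$, with uniform measure $\mu$. Every point of $\Omega$ has norm $2$.

To draw a *crowd* $Y=(y_1,\dots,y_t)$, first draw a center from $\mu$. Obtain each $y_i$ by flipping each of the center's first $m_0$ coordinates independently with probability $p$. The dataset consists of $K=\lfloor n/t\rfloor$ independent crowds $Y^1,\dots,Y^K$. The model accepts exactly the points within distance $1$ of a record. We need three facts.

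**Crowds are tight.** Two members of a crowd differ in each coordinate with probability at most $2p$. If they differ in at most $4pm_0$ coordinates, their squared distance is at most $64p=\rho^2$. By Chernoff's bound, all crowds have diameter at most $\rho$, except with probability $n^2e^{-2pm_0/3}\le1/n$.

**Small sets rarely contain two members.** The pair $(y_1,y_2)$ has uniform marginals, and its coordinate pairs are independent with correlation $\theta$. For such a pair, the small-set expansion theorem (O'Donnell, 2014, Chapter 9) gives, for every $H\subseteq\Omega$,

$$
\Pr[y_1\in H,\ y_2\in H]\le\mu(H)^{2/(1+\theta)}\le\mu(H)^{1+\kappa}. \tag{3}
$$

The second inequality holds because $(1+2p)(1+\theta)=2-4p^2+8p^3\le2$.

**Paths pass near few points.** Let $P\subseteq\Omega$ consist of the points within distance $3/2$ of a given path with at most $D$ segments. Each segment lies in a two-dimensional linear subspace. A point of norm $2$ within $3/2$ of that subspace has a projection of squared norm at least $7/4$. Its squared inner product with one of two orthonormal basis vectors is therefore at least $7/8$. Hoeffding's inequality gives

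$$
\mu(P)\le4De^{-7m_0/64}\le1/n. \tag{4}
$$

### 3.2 Hiding a Crowd Among the Others

For a random vector $Z$ in $\mathbb R^j$, let $|s|_Z=\mathrm{TV}(Z,Z+s)$, where TV is total variation distance. This quantity is symmetric and subadditive in $s$. Our first lemma turns a constant bound on it into a pointwise comparison of densities.

**Lemma 3.3.** *Let $Z$ have a density, and suppose $|s|_Z\le1/2$. Let $Q$ be the density of $Z_1+\dots+Z_M+U+\xi$. Here the $Z_i$ are copies of $Z$, $U$ is arbitrary, $\xi\sim N(0,I/2)$, and all terms are independent. Then for every $a$,*

$$
Q(a-s)\le3Q(a)+e^{-M/20}.
$$

*Proof.* Let $q$ be the density of $Z$, and put $w(a)=\min\{q(a),q(a+s)\}$. Then $\int w\ge1/2$ and $q(a)\ge\frac12w(a)+\frac12w(a-s)$. So $Z$ is a mixture in which a component of weight at least $1/2$ is a random vector plus $s$ times an independent fair bit.

Let $N$ count the $Z_i$ drawn from this component. The full sum has the form $V+Js+\xi$, where, given $(V,N)$, the integer $J$ has the binomial law $B_N(i)=2^{-N}\binom Ni$. Writing $\varphi\le1$ for the density of $\xi$,

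$$
Q(a-s)=\mathbb E\sum_iB_N(i)\,\varphi\big(a-V-(i+1)s\big).
$$

For $i<3N/4$ we have $B_N(i)/B_N(i+1)=(i+1)/(N-i)\le3$. These terms contribute at most $3Q(a)$. By Hoeffding's inequality, the others contribute at most

$$
\mathbb E e^{-N/8}\le\Big(\frac{1+e^{-1/8}}2\Big)^M\le e^{-M/20}.\qquad\blacksquare
$$

From now on, set

$$
\Lambda=\log(2^{b+2}n),\quad M=\lceil80D\Lambda\rceil,\quad \ell=\Big\lceil\frac{\log(2m_0)}{4p}\Big\rceil,\quad \beta=\frac{128\,t^2\ell^2D\Lambda M}{K}.
$$

By (2), $M\le n$. Since $K\ge n/(2t)$, we also have $\beta\le t^3D^2b^2n^{-1+o(1)}$.

For a fixed map $G:\Omega\to[-2^b,2^b]^j$ with $1\le j\le D$, write $G(Y)=\sum_iG(y_i)$. Let $Q_G$ be the density of $\sum_{i=2}^KG(Y^i)+N(0,I_j)$.

**Lemma 3.4.** *There is a set $H(G)\subseteq\Omega$ with $\mu(H(G))\le\beta$ and the following property. Suppose $Y,Y'\in\Omega^t$ differ only in positions where both entries lie outside $H(G)$. Then for every $a$,*

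$$
Q_G(a-G(Y))\le3Q_G(a-G(Y'))+e^{-M/20}.
$$

*Proof.* Let $r=\lfloor(K-1)/M\rfloor$, so that $K/M\le r+1\le K$. Let $Z$ be the sum of $G$ over $r$ independent crowds, plus independent $N(0,I/(2M))$ noise. Then $Q_G$ has the form required by Lemma 3.3, with any leftover crowds placed in $U$.

*A typical crowd has little effect.* Let $Z'=Z+G(Y)$ for one more independent crowd $Y$. Each coordinate of the noiseless part of $Z'$ is at most $2^bn$ in absolute value. By the Gaussian channel bound, the mutual information between $Z'$ and its $r+1$ crowds is at most

$$
\frac j2\log(1+2M4^bn^2)\le2D\Lambda .
$$

The crowds are independent, so their individual mutual informations with $Z'$ sum to at most this amount. By symmetry, $I(Y;Z')\le2D\Lambda M/K$.

For a fixed tuple $Y$, let $\Delta(Y)$ be the total variation distance between the law of $Z+G(Y)$ and the unconditional law of $Z'$. Pinsker's inequality gives $\mathbb E\Delta(Y)^2\le D\Lambda M/K$.

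*A typical replacement has little effect.* Obtain $\widetilde Y$ from $Y$ by resampling its first member from the same center. Both tuples are distributed as crowds. Additivity gives

$$
|G(y_1)-G(\tilde y_1)|_Z=|G(Y)-G(\widetilde Y)|_Z\le\Delta(Y)+\Delta(\widetilde Y).
$$

Thus, for a $\theta$-correlated pair, the left side has $L^2$ norm at most $2\sqrt{D\Lambda M/K}$.

Now take $\ell$ steps of the stationary Markov chain whose consecutive states are $\theta$-correlated. The endpoints have correlation $\theta^\ell\le1/(2m_0)$. Their density with respect to $\mu\times\mu$ is therefore at least $(1-\theta^\ell)^{m_0}\ge1/2$. Subadditivity and Minkowski's inequality give

$$
\mathbb E_{(y,y')\sim\mu\times\mu}|G(y)-G(y')|_Z^2\le8\ell^2D\Lambda M/K.
$$

*The exceptional set.* Let $y^*$ be the lexicographically first minimizer of $\mathbb E_y|G(y)-G(y^*)|_Z^2$, and define

$$
H(G)=\{y:\ |G(y)-G(y^*)|_Z>1/(4t)\}.
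$$

Markov's inequality gives $\mu(H(G))\le\beta$. For $Y,Y'$ as in the statement, each differing position contributes at most $1/(2t)$ to $|G(Y)-G(Y')|_Z$. Hence $s=G(Y)-G(Y')$ satisfies $|s|_Z\le1/2$. Apply Lemma 3.3 at the point $a-G(Y')$. $\blacksquare$

### 3.3 Adaptive Queries

Lemma 3.4 concerns fixed queries. It also applies to adaptive protocols, because it holds pointwise in the answers and its exceptional set depends only on the queries.

*Proof of Theorem 3.1.* For a run of the protocol, define

$$
H_0=\emptyset,\qquad H_j=H_{j-1}\cup H(g_1,\dots,g_j)\quad(1\le j\le D),\qquad H_{D+1}=H_D\cup P,
$$

where $P$ is the set in (4) for the output path. The set $H_j$ is determined by the seed and $a_1,\dots,a_{j-1}$. The last set $H_{D+1}$ is a function of the private tuple of queries and path. Every one of these sets has measure at most

$$
h:=D\beta+1/n\le(tDb)^3n^{-1+o(1)}.
$$

By (2), $th\le1/2$.

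**Step 1: the first time two members become exceptional.** Write $Y^1=(y_1,\dots,y_t)$. For $1\le j\le D+1$, let $E_j$ be the event that

- $y_1\in H_j$;
- at least one of $y_2,\dots,y_t$ lies in $H_j$; and
- none of $y_2,\dots,y_t$ lies in $H_{j-1}$.

These events are disjoint.

Suppose all crowds are tight and the path succeeds. Then some entire crowd lies within $1+\rho\le3/2$ of the path, and hence in $H_{D+1}$. Take the first $j$ for which $H_j$ contains at least two of its members. At most one member lies in $H_{j-1}$, so $E_j$ holds after relabeling the crowd and that member. If there is no such member, use any member in $H_j$. By exchangeability,

$$
\Pr[\text{tight and success}]\le n\sum_{j=1}^{D+1}\Pr[E_j]. \tag{5}
$$

**Step 2: additivity hides all but one member.** Consider a second experiment, with probabilities $\Pr'$. Draw all crowds as before, but run the protocol with $Y^1$ replaced by $Y'=(y_1,y_2',\dots,y_t')$, where the $y_i'$ are fresh independent samples from $\mu$. The events $E_j$ still refer to the original $Y^1$. We claim that

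$$
\Pr[E_j]\le6\Pr{}'[E_j]+2n^{-3}. \tag{6}
$$

For $j=1$ the two probabilities are equal. For $j>1$, fix the seed and $Y^1$. Each value of $a=(a_1,\dots,a_{j-1})$ determines the queries $G_a=(g_1,\dots,g_{j-1})$, and determines whether $E_j$ holds.

Given the whole dataset, the chain rule shows that the density of the answers at $a$ is the standard Gaussian density at $a-\sum_{y\in X}G_a(y)$. Average over the other crowds. The densities in the two experiments are, respectively,

$$
Q_{G_a}(a-G_a(Y^1))\qquad\text{and}\qquad \mathbb E_{y'}\,Q_{G_a}(a-G_a(Y')).
$$

Fix an $a$ for which $E_j$ holds. Then $y_2,\dots,y_t$ avoid $H(G_a)\subseteq H_{j-1}$. With probability at least $1-th\ge1/2$, so do $y_2',\dots,y_t'$. By Lemma 3.4, the first density is at most six times the second, plus $e^{-M/20}$.

Integrate over those $a$ in the box $[-2^{b+1}n,2^{b+1}n]^{j-1}$ for which $E_j$ holds. The box has volume at most $e^{D\Lambda}$, so the additive term contributes at most $e^{-3D\Lambda}\le n^{-3}$. Leaving the box requires some $|\xi_i|>2n$, which has probability at most $n^{-3}$. Averaging over the seed and $Y^1$ proves (6).

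**Step 3: privacy hides the last member.** Let $E$ be the event that $H_{D+1}$ contains $y_1$ and at least one of $y_2,\dots,y_t$. Disjointness gives $\sum_j\Pr'[E_j]\le\Pr'[E]$.

In a third experiment, with probabilities $\Pr''$, also delete $y_1$ from the protocol's input. Condition on all the sampled points. The inputs in the second and third experiments differ by one record, and $E$ is an event about the queries and the path. Privacy therefore gives $\Pr'[E]\le e^\epsilon\Pr''[E]+\delta$.

In the third experiment, $H_{D+1}$ is independent of $Y^1$. By (3), $\Pr''[E]\le th^{1+\kappa}$. Combining this with (5) and (6),

$$
\Pr[\text{tight and success}]\le6ne^\epsilon th^{1+\kappa}+6n\delta+2(D+1)n^{-2}.
$$

Condition (2) says that $e^\epsilon tDb\le n^{\kappa/5}$. The first term is thus at most

$$
n^{-\kappa+\kappa(4+3\kappa)/5+o(1)}\le n^{-\rho^2/170},
$$

where we used $\kappa=\rho^2/32\le1/128$. Finally, condition on all crowds being tight, which has probability at least $1-1/n$. The instance is then $(t,\rho)$-crowded, and the average success probability is at most $7n\delta+n^{-\rho^2/200}$. Some instance attains at most this average. $\blacksquare$

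Privacy is essential to the theorem. With $b=O(\log n)$, rounded sums give exact counts with high probability. A non-private protocol can then find a record in $\Omega$ with $m_0$ sums, fixing one coordinate at a time.

## 4 What Suffices for Private Success

In this section $\epsilon\in(0,1)$, $\delta\in(0,1/2)$, and $\sigma_0=2\sqrt{\log(1.25/\delta)}/\epsilon$. The radius $R\ge2$ is fixed, and implied constants may depend on it. We use two standard results.

- **Gaussian mechanism.** Adaptively releasing statistics with prescribed $\ell_2$ sensitivities $\Delta_i$, using coordinate noise of standard deviation $\sigma_0(\sum_i\Delta_i^2)^{1/2}$, is $(\epsilon,\delta)$-private (Dwork and Roth, 2014; Dong et al., 2022).
- **Exponential mechanism.** Given $J$ scores of sensitivity $\Delta$, one can $(\epsilon,0)$-privately select a score within $(2\Delta/\epsilon)\log(100J)$ of the largest, with probability at least $0.99$ (McSherry and Talwar, 2007).

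### 4.1 Matching Additive Protocols

**Theorem 4.1.** *Fix $\rho\in(0,1/16]$ and $R\ge2$, and let $n$ be sufficiently large. In each of the following regimes, an $(\epsilon,\delta)$-private additive protocol succeeds with probability at least $0.9$ on every $(t,\rho)$-crowded instance with radius $R$ and at most $n$ records.*

*(a) **Small crowds:** $t\ge c_R(m+\log n)/\epsilon$ for a constant $c_R$, with $D\le mn^{62\rho^2}$ and $b=O(\log(mn))$.*

*(b) **Few sums:** $t\ge\sigma_0\sqrt m\,n^{62\rho^2}$, with $D=O(m\log^2n)$ and $b=1$. Here all answers may be published.*

*In both cases the path is a single segment.*

*Proof.* We use locality-sensitive random sets, together with subsampling by size class as in Indyk and Woodruff (2005).

**Filters.** Let $W$ be a centered Gaussian field with covariance $e^{-\|y-y'\|^2}$. A *filter* is the random set $F=\{W\ge\lambda\}$, where $\lambda^2=60\log n$. Each point belongs to it with probability $\gamma=n^{-30-o(1)}$. Let $S$ count the records in $F$, so $\mathbb ES=|X|\gamma$. Call $F$ *narrow* if these records have diameter at most $1/2$. Put $\tau=n^{-61\rho^2}$.

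Given $W(y)\ge e^{\rho^2}\lambda$, each point within $\rho$ of $y$ belongs to $F$ with probability at least $1/2$. For a record $y$, it follows that $S\ge t/4$ with conditional probability at least $1/3$. Sum over $y$ and use $30(e^{2\rho^2}-1)<61\rho^2$ to obtain

$$
\mathbb E[S;\ S\ge t/4]\ge\tau\,\mathbb ES,\qquad\text{and hence}\qquad\mathbb ES^2\ge\tfrac14\tau t\,\mathbb ES. \tag{7}
$$

Points more than $1/2$ apart have correlation less than $4/5$. A Gaussian tail bound for $W(y)+W(y')$ shows that both lie in $F$ with probability at most $e^{-5\lambda^2/9}=n^{-100/3}$. Since $61\rho^2<1/3$,

$$
\mathbb E[S^2;\ F\text{ not narrow}]\le|X|^4n^{-100/3}\le\tfrac14\tau\,\mathbb ES. \tag{8}
$$

**Isolating one filter.** By (7) and (8), narrow filters with $S\ge t/4$ contribute at least a $\tau/2$ fraction of $\mathbb ES$. Narrow filters with $S\ge\tau t/16$ contribute at least half of $\mathbb ES^2$, since smaller filters and non-narrow filters each contribute at most a quarter.

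Split the values of $S$ into dyadic ranges. For each $\nu\in\{1,2\}$, we obtain an $s\in[1,n]$ with

$$
\Pr[F\text{ narrow},\ S\ge s]=\Omega\Big(\frac{w_\nu\,\mathbb ES^\nu}{s^\nu\log n}\Big).
$$

For $\nu=1$ we have $w_1=\tau$ and $s\ge t/8$. For $\nu=2$ we have $w_2=1$ and $s\ge\tau t/32$.

Let $\eta=10^{-4}R^{-2}$. Since $\gamma\le\mathbb ES^\nu\le n^2\gamma$, some power of two $N\in[1,n^{33}]$ satisfies $\eta s^\nu/2<N\,\mathbb ES^\nu\le\eta s^\nu$. A *trial* consists of $N$ independent filters. Call it *good* if, for some $i$,

$$
F_i\text{ is narrow},\qquad S_i\ge s,\qquad\sum_{j\ne i}S_j^\nu\le2\eta s^\nu .
$$

These events are disjoint over $i$. The last condition is independent of $F_i$ and has probability at least $1/2$ by Markov's inequality. A trial is therefore good with probability $\Omega(w_\nu/\log n)$.

We try every power of two up to $n^{33}$, with $O(w_\nu^{-1}\log n)$ trials for each. With probability at least $0.99$, some trial is good.

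**Part (a).** Take $\nu=1$. For each trial, let $A$ be the union of its filters, intersected with the ball of radius $R$. Query the sums of $1$, $y$ and $\|y\|^2$ over $X\cap A$. This uses $O(m\tau^{-1}\log^2n)\le mn^{62\rho^2}$ sums. They determine the scores

$$
u(A,z)=\sum_{y\in X\cap A}\big(1-\|y-z\|^2\big),
$$

where $z$ ranges over a $1/4$-net of the ball, of size at most $(1+8R)^m$. Scale the queries by $mn$. With probability $1-o(1)$, the noise then changes every computed score by at most $1$.

Select $(A,z)$ by the exponential mechanism and output the segment to $z$. The queries are independent of the data. Given the filters and the noise, every score has sensitivity at most $4R^2$. The protocol is therefore private.

In a good trial, a net point within $1/4$ of a record in $F_i$ has score at least $7s/16-8R^2\eta s\ge t/32$. For large enough $c_R$, the selected true score is positive with probability at least $0.9$. A positive score means that some record is within distance $1$ of $z$.

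**Part (b).** Take $\nu=2$, so there are $J=O(\log^2n)$ trials. In each trial, give the filters independent uniform signs $\varsigma_i$, and define

$$
\chi(y)=\sum_i\varsigma_i\mathbf 1[y\in F_i],\qquad L=(1+\sqrt{N\gamma})\log^2n,\qquad v(y)=(1,y/R)\,\mathbf 1[\|y\|\le R].
$$

Clip $\chi$ to $[-L,L]$, and release $L^{-1}\sum_{y\in X}\chi(y)v(y)$ with noise $\sigma=\sigma_0\sqrt{3J}$. By Bernstein's inequality, with probability $1-o(1)$ no record is clipped in any trial.

From a release $(a_0,a')\in\mathbb R\times\mathbb R^m$, form the candidate $z=Ra'/a_0$. Then release, with the same noise, the number of records within distance $1$ of each candidate. Output the segment to the candidate with the largest noisy count. The squared sensitivities total at most $3J$, so the releases are jointly private.

In a good trial, the signed contribution of the filters other than $F_i$ has expected squared norm at most $4\eta s^2$. With probability at least $1/2$, its norm is at most $s/(32R)$. After doubling the number of trials, some good trial has this property with probability at least $0.99$.

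By (7) and $|X|\ge t$, we have $N\gamma\le4s^2/(\tau t^2)$ in that trial, so $L/s\le34\log^2n/(\tau t)$. With probability $1-o(1)$, every noise vector has norm $O(\sigma\sqrt m\log n)$. The assumption on $t$ makes this $o(s/L)$.

Hence $L$ times that trial's release is within $s/(16R)$ of $\pm S_i(1,\bar y/R)$, where $\bar y$ is the mean of the records in $F_i$. Its candidate is within $1/4$ of $\bar y$, and so within $1$ of at least $s$ records. All count errors are $o(s)$, so the selected candidate has a positive true count and is accepted. $\blacksquare$

### 4.2 Dropping Additivity

For comparison, we give a standard search that uses the same Gaussian noise and the same kind of sensitivity argument as private StEP. Its statistics are maxima of sums.

**Proposition 4.2.** *Let $\rho\le1/2$ and $t\ge c_R'\sigma_0m^{3/2}\sqrt{\log(2m)}$, for a constant $c'_R$. Then $O(m)$ adaptively chosen statistics of sensitivity one, released $(\epsilon,\delta)$-privately with Gaussian noise, locate an accepted point with probability at least $0.99$ on every $(t,\rho)$-crowded instance with radius $R$.*

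*Proof.* Take a $1/2$-net of the ball, of size at most $(1+4R)^m$. Score each net point by the number of records within distance $1$. Some score is at least $t$.

Repeatedly split the remaining net in half, release the noisy maximum score of each half, and keep the half with the larger release. This takes at most $J=O(m)$ rounds, so noise $\sigma=\sigma_0\sqrt{2J}$ suffices for privacy. With probability at least $0.99$, every error is at most $\sigma\sqrt{2\log(400J)}$. Each round lowers the best remaining score by at most twice this amount. The final point therefore has a positive score. $\blacksquare$

Fix $\rho$ and $\epsilon$, and take $m=m_0$ and $\delta=n^{-2}$. Proposition 4.2 needs only polynomially many statistics and crowd members, as functions of $m$. Additive protocols need $tDb\ge2^{\Omega(m)}$.

## 5 Discussion and Conclusion

The additive form of StEP gives it a simple sensitivity bound. It also limits what any private version can guarantee: crowd size times the number of sums must be a power of the dataset size. Changing the weights, the privacy accounting or the number of noisy $k$-means iterations does not avoid this. Under our assumptions, avoiding it requires some other access to the data or the model, such as the search in Section 4.2.

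Our results have three limitations. First, they are asymptotic. The constants $1/160$ and $62$ are far apart, and the protocols in Section 4 are not designed for practical efficiency. Second, the hard model accepts a union of many small regions, so the bound does not conflict with StEP's reported performance on financial benchmarks. Third, the theorem requires the queries to be private along with the path. This holds whenever queries are computed from released directions and cluster centers, but it excludes a curator who adapts queries to secret intermediate results.

It remains open to determine the exact exponent, and to identify the geometric conditions on the accepted region under which a few private StEP directions suffice.
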